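\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\np}{\textsc{np}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\del}{del}
\DeclareMathOperator{\ins}{ins}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{Preordering a social network such that every account\\
pays only for its own intransitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A preorder that fits a social network well overall can still misrepresent individual accounts.
We show that every digraph has a preorder that changes the out-neighborhood of each node in at most twice as many elements as this node has second out-neighbors.
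The factor $2$ is best possible, and we determine the exact trade-off between deletions and insertions.
The preorder is computed by one minimum cut per node.
The same construction rounds any solution of the linear program relaxation of the preordering problem such that the error of every node grows by a factor of at most $10/3$.
The factor $2.89$ is unattainable, even for points of the preorder polytope.
In particular, the minimum possible largest error can be approximated within $10/3$, whereas any factor below $2$ is \np-hard to achieve.
For the total error, we obtain a $3$-approximation, and a $2$-approximation if arcs may only be deleted.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}

\citet{irmai2025} cluster and order the accounts of a social network by replacing the relation ``$i$ follows $j$'' with a preorder, i.e., a reflexive and transitive relation.
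They judge the preorder by its total number of disagreements with the network.
This number says little about any one account.
Suppose an account already follows almost everyone whom its followees follow.
From its perspective, the network is almost transitive, and one would like the preorder to reproduce its list of followees almost exactly.
We ask whether one preorder can achieve this for all accounts at once, however intransitive the network is elsewhere.

\begin{definition}\label{def:errors}
A \emph{network} is a reflexive relation $E$ on a finite, non-empty set $V$.
For any relation $R$ on $V$ and any $i \in V$, let $R(i) = \{j \in V \mid ij \in R\}$.
The \emph{deletions}, the \emph{insertions} and the \emph{error} of a preorder $R$ at $i$ are
\[
  \del_i(R) = |E(i) \setminus R(i)|, \quad
  \ins_i(R) = |R(i) \setminus E(i)|, \quad
  \err_i(R) = \del_i(R) + \ins_i(R).
\]
The \emph{second out-neighborhood} of $i$ is $N_2(i) = \bigl(\bigcup_{j \in E(i)} E(j)\bigr) \setminus E(i)$.
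\end{definition}

A network is a preorder if and only if all sets $N_2(i)$ are empty.
Our question is whether $\err_i(R)$ can be bounded in terms of $|N_2(i)|$ alone.
The difficulty is that repairing one violation of transitivity creates others.
Insertions alone do not suffice.
On a directed path, each node has at most one second out-neighbor, but the transitive closure inserts $|V|-2$ arcs at the first node.
Deletions alone do not suffice either.
If $i$ is joined to $k$ by $m$ disjoint paths of length two, then $ik$ is the only missing pair, but $m$ arcs have to be deleted.

In this article, we answer the question, including the constants.
For $a,b>0$, every network has a preorder $R$ with
\begin{align}\label{eq:main}
  a \del_i(R) + b \ins_i(R) \leq |N_2(i)| \qquad \forall\, i \in V
\end{align}
if and only if $a+b \leq 1$ (Theorems~\ref{thm:second} and~\ref{thm:sharp}).
In particular, $\err_i(R) \leq 2|N_2(i)|$ can be achieved at all nodes, and the factor $2$ cannot be lowered.

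Another measure of the intransitivity at a node is its error in a solution of the linear program (LP) relaxation.
We round any such solution so that no node loses more than a factor of $10/3$ (Theorem~\ref{thm:rounding}).
No valid inequalities for the preorder polytope can bring this factor down to $2.89$ (Theorem~\ref{thm:polytope}).
The rounding yields constant-factor approximations for the largest error and for the $\ell_p$-norms of the error vector (Corollary~\ref{cor:norms}).
For the largest error, every factor below $2$ is \np-hard (Theorem~\ref{thm:hardness}).
Finally, variants of the construction approximate the total error within $3$, and within $2$ if insertions are forbidden (Theorems~\ref{thm:total} and~\ref{thm:deletion}).

\section{Related work}
\label{sec:related-work}

The preordering problem goes back to \citet{wakabayashi1998}.
\citet{irmai2025} approximate its maximum value within a factor of $4$, define local search heuristics, and strengthen its LP relaxation by odd closed walk inequalities.
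They also observe that a relation is a preorder exactly if its complement is a union of dicuts.
Their proof uses one dicut per node, and this is the starting point of our construction.
\citet{stein2026} establish partial optimality conditions.

Minimizing $\sum_i \err_i(R)$ is known as transitivity editing and, under the constraint $R \subseteq E$, as transitivity deletion \citep{jacob2008,bocker2009,weller2012}.
These works contribute heuristics, exact and parameterized algorithms, and proofs of \np-hardness.
\citet{chakraborty2018} approximate the largest transitive subgraph by dicuts.
Guarantees for maximization, like theirs and that of \citet{irmai2025}, give no ratio for the number of errors.
We know of no published constant ratio for the total error, and of no earlier bound on the errors of a preorder at individual nodes.

Errors at individual nodes are well studied for correlation clustering.
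\citet{puleo2016} round an LP solution with a constant loss at every node of a complete graph, and at every node on one side of a complete bipartite graph.
\citet{charikar2017} lower the loss to $7$, and \citet{kalhan2019} lower it to $5$.
Theorem~\ref{thm:rounding} is modeled on these statements.
Their algorithms repeatedly remove a ball from the graph and declare it a cluster.
This does not carry over to preorders, whose sets $R(i)$ overlap.

Our technique comes from the isoperimetric method of \citet{hamidoune1996}.
In the version of \citet{tao2013}, one fixes a finite subset $S$ of a group and minimizes the submodular function $|XS| - K|X|$ over finite, non-empty sets $X$.
For $K<1$, the smallest minimizers are the cosets of a subgroup.
The function in Section~\ref{sec:second} is, up to an additive constant, the same function for an arbitrary digraph.
We minimize it separately at each node, compare the minimizers with the input, and extend both steps to real weights.
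Computing one cut per node and uncrossing the results also resembles the isolating cuts of \citet{dahlhaus1994}.
Section~\ref{sec:deletion} gives an analog, for relations, of the inequality $|AB| \geq |A|+|B|-|H|$ of \citet{kneser1953} and \citet{kemperman1956}.
The exchange step there corresponds to Kemperman's transform.

Second out-neighborhoods are also the subject of Seymour's conjecture, which asserts that every oriented graph has a node with at least as many second as first out-neighbors.
Versions for two relations are studied by \citet{lim2020} and in a recent preprint \citep{tworelation2026}.
Those statements find one node with a large second out-neighborhood.
Ours concern all nodes at once and allow arcs in both directions.

\section{Preordering with local errors}
\label{sec:problem}

Fix a network $E$ on $V$.
In examples, we do not mention the loops $ii$; they never cause an error.
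The LP relaxation of the preordering problem has the feasible set
\begin{align}\label{eq:lp}
  P = \bigl\{ x \in [0,1]^{V \times V} \bigm| x_{ii} = 1 \text{ and } x_{ij} + x_{jk} - x_{ik} \leq 1 \text{ for all } i,j,k \in V \bigr\}.
\end{align}
The inequalities in \eqref{eq:lp} say that $1-x$ satisfies the directed triangle inequality.
The integral points of $P$ are the characteristic vectors of the preorders, and their convex hull is the \emph{preorder polytope}.
The error extends to $x \in P$ by
\[
  \err_i(x) = \sum_{k \in E(i)} (1 - x_{ik}) + \sum_{k \notin E(i)} x_{ik}.
\]

\citet{irmai2025} assign the value $c_{ij} = 1$ to each arc of the network and $c_{ij} = -1$ to each other pair of distinct nodes.
With $B(c) = |E| - |V|$, the objective value of $x \in P$ is $B(c) - \sum_i \err_i(x)$.
If $B(c) > 0$, their \emph{transitivity index} and its LP bound are therefore
\[
  T(c) = 1 - \frac{\min_R \sum_i \err_i(R)}{B(c)}
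  \qquad \text{and} \qquad
  T_{\mathrm{LP}}(c) = 1 - \frac{\min_{x \in P} \sum_i \err_i(x)}{B(c)}.
\]

The \emph{min-max preordering problem} asks for a preorder $R$ that minimizes $\max_i \err_i(R)$.

\begin{theorem}\label{thm:hardness}
For every $\epsilon > 0$, it is \np-hard to approximate the min-max preordering problem within $2 - \epsilon$.
\end{theorem}

\begin{proof}
Fix an integer $g \geq 1$ and consider formulas in conjunctive normal form with $2g+1$ literals per clause.
\citet{austrin2017} prove that it is \np-hard to distinguish unsatisfiable formulas from those with an assignment that makes at least $g$ literals true in every clause.

We may assume that the variables in each clause are distinct.
Otherwise, take $4g+2$ copies of each variable and replace each clause by all clauses that arise from substituting pairwise distinct copies.
Copying an assignment preserves the number of true literals.
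Conversely, a satisfying assignment of the new formula yields one of the old formula, by giving each variable a value shared by at least $2g+1$ of its copies.

Create a node for each variable, a node for each clause, and a set $Q_\ell$ of $g+1$ nodes for each literal $\ell$.
Each variable $v$ has arcs to all of $Q_v \cup Q_{\bar v}$.
Each clause has arcs to its variables and to all of $Q_\ell$ for each of its literals $\ell$.

Suppose an assignment makes $g$ literals true in every clause.
Delete the arcs from each variable to the set of its false literal, and from each clause to the variables of its false literals.
The result is a preorder with error at most $g+1$ at every node.

Suppose a preorder $R$ has error at most $2g$ at every node.
For each variable $v$, the set $R(v)$ meets $Q_v \cup Q_{\bar v}$.
Choose $\ell_v \in \{v, \bar v\}$ such that $R(v)$ meets $Q_{\ell_v}$, and make $\ell_v$ true.
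Any clause $u$ has $2g+1$ variables.
So for one of them, say $v$ with literal $\ell$, the sets $R(u)$ and $E(u)$ agree on $\{v\} \cup Q_v \cup Q_{\bar v}$.
Then $v \in R(u)$, and $R(v) \subseteq R(u)$ is disjoint from $Q_{\bar\ell}$.
Hence $\ell = \ell_v$, and $u$ is satisfied.

Thus, it is \np-hard to distinguish an optimum of at most $g+1$ from one of at least $2g+1$.
The claim follows for large $g$.
\end{proof}

\section{Algorithms}
\label{sec:algorithms}

We first turn an arbitrary matrix of weights into a preorder.
Sections~\ref{sec:second}--\ref{sec:total} apply this construction to three choices of weights.

\subsection{Preorders from cheapest dicuts}
\label{sec:dicuts}

Let $w \colon V \times V \to \R$.
For non-empty $X \subseteq V$ and $k \in V$, define
\begin{align}\label{eq:cost}
  w(X,k) = \max_{j \in X} w_{jk}
  \qquad \text{and} \qquad
  f(X) = \sum_{k \notin X} w(X,k).
\end{align}
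We regard $f(X)$ as the cost of the dicut $X \times (V \setminus X)$.
Unlike in the usual capacity of a dicut, each head $k$ contributes only its heaviest arc.
This makes $f$ submodular regardless of the signs of the weights.

\begin{lemma}\label{lem:submodular}
If $X \cap Y \neq \emptyset$, then $f(X \cap Y) + f(X \cup Y) \leq f(X) + f(Y)$.
\end{lemma}

\begin{proof}
Compare the contributions of a node $k$ to the two sides.
If $k \in X \cap Y$, both are zero.
If $k \in Y \setminus X$, they are $w(X \cap Y,k) \leq w(X,k)$, and the case $k \in X \setminus Y$ is symmetric.
If $k \notin X \cup Y$, then $w(X \cup Y,k)$ is the larger of $w(X,k)$ and $w(Y,k)$, and $w(X \cap Y,k)$ is at most the smaller.
\end{proof}

Consider the sets that minimize $f$ among all sets containing a node $i$.
By Lemma~\ref{lem:submodular}, they are closed under intersection.
Let $S_i$ be the smallest of them, and define
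\[
  R_w = \{ij \in V \times V \mid j \in S_i\}.
\]
For rational weights, each $S_i$ is found by one minimum cut computation in a digraph with $O(|V|^2)$ arcs (Appendix~\ref{sec:min-cut}).
Although the nodes choose their dicuts independently, the choices are consistent:

\begin{lemma}\label{lem:preorder}
For every $w$, the relation $R_w$ is a preorder.
\end{lemma}

\begin{proof}
It is reflexive by definition.
Let $j \in S_i$.
Since $i \in S_i \cup S_j$, we have $f(S_i \cup S_j) \geq f(S_i)$.
Lemma~\ref{lem:submodular} gives $f(S_i \cap S_j) \leq f(S_j)$.
As $j \in S_i \cap S_j$, the minimality of $S_j$ implies $S_j \subseteq S_i$.
This is transitivity.
\end{proof}

All our error bounds for $R_w$ come from comparing $S_i$ with a test set $Y$.

\begin{lemma}\label{lem:comparison}
Let $i \in Y \subseteq V$.
Let $u \in \R^V$ satisfy $u_k = 0$ for $k \in Y$ and $u_k \geq w(Y,k)$ for $k \notin Y$.
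Then
\begin{align}\label{eq:comparison}
  \sum_{k \in S_i} u_k \geq 0
  \qquad \text{and} \qquad
  \sum_{k \notin S_i} (u_k - w_{ik}) \geq 0.
\end{align}
\end{lemma}

\begin{proof}
Write $S = S_i$.
Both $S \cap Y$ and $S \cup Y$ contain $i$, so both cost at least $f(S)$.
The first inequality follows from
\[
  f(S) \leq f(S \cap Y)
  \leq \sum_{k \notin S} w(S,k) + \sum_{k \in S \setminus Y} w(Y,k)
  \leq f(S) + \sum_{k \in S} u_k.
\]
For the second, note that $w(S,k) \geq w_{ik}$ for all $k$, and $u_k \geq w(Y,k) \geq w_{ik}$ for $k \notin Y$.
Therefore,
\begin{align*}
  0 \leq f(S \cup Y) - f(S)
  &= \sum_{k \notin S \cup Y} \max\{0,\, w(Y,k) - w(S,k)\} - \sum_{k \in Y \setminus S} w(S,k) \\
  &\leq \sum_{k \notin S \cup Y} (u_k - w_{ik}) - \sum_{k \in Y \setminus S} w_{ik}
  = \sum_{k \notin S} (u_k - w_{ik}). \qedhere
\end{align*}
\end{proof}

\subsection{Errors bounded by second out-neighborhoods}
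\label{sec:second}

\begin{theorem}\label{thm:second}
Let $\lambda \in (0,1)$.
Define $w_{jk} = \lambda$ for $jk \in E$ and $w_{jk} = \lambda - 1$ otherwise.
Then
\[
  \lambda \del_i(R_w) + (1 - \lambda) \ins_i(R_w) \leq |N_2(i)| \qquad \forall\, i \in V.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:comparison} with $Y = E(i)$ and $u_k = w(Y,k)$ for $k \notin Y$.
For such $k$, we have $u_k = \lambda$ if $k \in N_2(i)$, and $u_k = \lambda - 1$ otherwise.
Writing $[\cdot]$ for the indicator of a condition, we obtain for all $k \in V$:
\[
  u_k = [k \in N_2(i)] - (1-\lambda)\,[k \notin E(i)],
  \qquad
  u_k - w_{ik} = [k \in N_2(i)] - \lambda\,[k \in E(i)].
\]
So the inequalities \eqref{eq:comparison} read
\[
  (1-\lambda) \ins_i(R_w) \leq |N_2(i) \cap S_i|
  \qquad \text{and} \qquad
  \lambda \del_i(R_w) \leq |N_2(i) \setminus S_i|.
\]
Their sum is the claim.
\end{proof}

Taking $\lambda = a$ proves \eqref{eq:main} whenever $a + b \leq 1$.
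For $\lambda = 1/2$, the weights of pairs of distinct nodes are proportional to the values $c$ of \citet{irmai2025}, and we get $\err_i(R_w) \leq 2|N_2(i)|$.
In particular, a digraph with $m$ ordered pairs at distance two can be made transitive by $2m$ edits, whatever the size of its transitive closure.

\subsection{Rounding the linear program at all nodes simultaneously}
\label{sec:rounding}

\begin{theorem}\label{thm:rounding}
For every $x \in P$, there is a preorder $R$ with
\[
  \err_i(R) \leq \tfrac{10}{3} \err_i(x) \qquad \forall\, i \in V.
\]
It depends only on $x$ and not on $E$.
For rational $x$, it is computable in polynomial time.
\end{theorem}

The weights are obtained from the continuous, non-increasing function
\begin{align}\label{eq:psi}
  \psi(z) =
  \begin{cases}
    1 & \text{if } 0 \leq z \leq 1, \\
    (3 - z^2)/2 & \text{if } 1 \leq z \leq 7/3, \\
    -11/9 & \text{if } z \geq 7/3.
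  \end{cases}
\end{align}
We need two elementary estimates, which are verified in Appendix~\ref{sec:estimates}.

\begin{lemma}\label{lem:estimates}
For all $z \in [0, 10/3]$,
\begin{align*}
  G(z) &:= \int_0^{\min\{z, 5/6\}} \psi(z - \theta)\, d\theta \leq \min\{z,\ \tfrac{7}{3} - z\}, \\
  H(z) &:= \int_0^{\min\{z, 1\}} \psi(z - \theta)\, d\theta - \psi(z) \leq \min\{z - 1,\ \tfrac{10}{3} - z\}.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rounding}]
Let $z_{jk} = \frac{10}{3}(1 - x_{jk})$ and $w_{jk} = \psi(z_{jk})$, and let $R = R_w$.
Fix a node $i$.
For $\theta \geq 0$, let $Y = \{j \mid z_{ij} \leq \theta\}$, and let $u_k = \psi(z_{ik} - \theta)$ for $k \notin Y$.
For $j \in Y$ and $k \notin Y$, the triangle inequality gives $z_{jk} \geq z_{ik} - \theta > 0$ and hence $w_{jk} \leq u_k$.
So Lemma~\ref{lem:comparison} applies.
Integrating its first inequality over $\theta \in [0, 5/6]$ and its second over $\theta \in [0,1]$ yields
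\[
  \sum_{k \in S_i} G(z_{ik}) \geq 0
  \qquad \text{and} \qquad
  \sum_{k \notin S_i} H(z_{ik}) \geq 0.
\]
Consequently,
\[
  \err_i(R) \leq
  \sum_{k \in S_i} \bigl( [k \notin E(i)] + G(z_{ik}) \bigr)
  + \sum_{k \notin S_i} \bigl( [k \in E(i)] + H(z_{ik}) \bigr).
\]
We bound each term by Lemma~\ref{lem:estimates}.
If $k \in E(i)$, its term is $G(z_{ik})$ or $1 + H(z_{ik})$, and both are at most $z_{ik} = \frac{10}{3}(1 - x_{ik})$.
If $k \notin E(i)$, its term is $1 + G(z_{ik})$ or $H(z_{ik})$, and both are at most $\frac{10}{3} - z_{ik} = \frac{10}{3} x_{ik}$.
These bounds sum to $\frac{10}{3} \err_i(x)$.
\end{proof}

\begin{corollary}\label{cor:norms}
The min-max preordering problem has a deterministic polynomial-time $\frac{10}{3}$-approximation algorithm.
For fixed rational $p \geq 1$ and $\epsilon > 0$, the minimum $\ell_p$-norm of $(\err_i(R))_{i \in V}$ can be approximated within $\frac{10}{3} + \epsilon$.
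\end{corollary}

\begin{proof}
Minimize the norm of $(\err_i(x))_{i \in V}$ over $P$ and apply Theorem~\ref{thm:rounding}.
For the maximum norm, this minimization is an LP.
For the $\ell_p$-norm, it is a convex program, which we solve up to an additive error of $3\epsilon/10$.
This suffices because the optimum over preorders is at least $1$ unless $E$ is itself a preorder.
\end{proof}

\begin{remark}
Every point of the preorder polytope lies in $P$.
Hence, any probability distribution over preorders can be replaced by a single preorder in which each node has at most $10/3$ times its expected error.
\end{remark}

\subsection{A 3-approximation of the total error}
\label{sec:total}

For sums of errors, a bound in expectation is enough, and the factor improves.

\begin{theorem}\label{thm:total}
Let $x \in P$ and let $t$ be uniformly distributed in $[\frac13, \frac23]$.
Define $w_{jk} = 1$ if $x_{jk} \geq t$ and $w_{jk} = -1$ otherwise.
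Then $\mathbb{E}[\err_i(R_w)] \leq 3 \err_i(x)$ for all $i \in V$.
Consequently, transitivity editing has a deterministic polynomial-time $3$-approximation algorithm.
So does the minimization of $\sum_i p_i \err_i(R)$ for any given rational $p_i \geq 0$.
\end{theorem}

\begin{proof}
Let $z_{jk} = 3(1 - x_{jk})$ and $\theta = 2 - 3t$.
Then $\theta$ is uniform in $[0,1]$, and $w_{jk} = 1$ if and only if $z_{jk} \leq 1 + \theta$.
Fix $i$ and let $Y = \{j \mid z_{ij} \leq \theta\}$.
For $k \notin Y$, let $u_k = 1$ if $z_{ik} \leq 1 + 2\theta$ and $u_k = -1$ otherwise.
By the triangle inequality, Lemma~\ref{lem:comparison} applies.

Add both sums in \eqref{eq:comparison} to $\err_i(R_w)$.
The term of a node $k$ is then $[k \notin E(i)] + u_k$ if $k \in S_i$, and $[k \in E(i)] + u_k - w_{ik}$ otherwise.
The table below bounds this term in both cases, depending on $z = z_{ik}$.
\begin{center}
\small
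\begin{tabular}{lcccc}
\toprule
Range of $z$ & $[0, \theta]$ & $(\theta, 1+\theta]$ & $(1+\theta, 1+2\theta]$ & $(1+2\theta, 3]$ \\
\midrule
$u_k$ & $0$ & $1$ & $1$ & $-1$ \\
$u_k - w_{ik}$ & $-1$ & $0$ & $2$ & $0$ \\
\midrule
Bound if $k \in E(i)$ & $0$ & $1$ & $3$ & $1$ \\
Bound if $k \notin E(i)$ & $1$ & $2$ & $2$ & $0$ \\
\bottomrule
\end{tabular}
\end{center}
For $k \in E(i)$, the expectation of the bound is
\[
  \Pr[\theta < z] + 2 \Pr\bigl[\tfrac{z-1}{2} \leq \theta < z - 1\bigr]
  \leq \min\{z, 1\} + \max\{0, z-1\} = z = 3(1 - x_{ik}).
\]
For $k \notin E(i)$, it is at most $2 \Pr[\theta \geq \frac{z-1}{2}] \leq 3 - z = 3 x_{ik}$.
Summing over $k$ proves the first claim.

For the algorithm, minimize $\sum_i p_i \err_i(x)$ over $P$.
As $t$ varies, at most $|V|^2 + 1$ distinct matrices $w$ occur.
Return the best of the corresponding preorders.
\end{proof}

Theorems~\ref{thm:second} and~\ref{thm:total} give two estimates of the transitivity index.
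The second shows that an LP bound close to $1$ certifies that a network is almost transitive.

\begin{corollary}
If $B(c) > 0$, then
\[
  T(c) \geq 1 - \frac{2}{B(c)} \sum_{i \in V} |N_2(i)|
  \qquad \text{and} \qquad
  3\, T_{\mathrm{LP}}(c) - 2 \leq T(c) \leq T_{\mathrm{LP}}(c).
\]
\end{corollary}

\subsection{A 2-approximation without insertions}
\label{sec:deletion}

By the second example in Section~\ref{sec:introduction}, no bound of the form \eqref{eq:main} holds for preorders $R \subseteq E$.
The total error can still be controlled if each node chooses a set of predecessors as well as a set of successors.
For relations $A$ and $B$, write $AB = \{ik \mid ij \in A \text{ and } jk \in B \text{ for some } j\}$.

\begin{theorem}\label{thm:deletion}
By $|V|$ minimum cut computations, one can find a preorder $R \subseteq E$ such that
\begin{align}\label{eq:kneser}
  |R| \geq |A| + |B| - |E|
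\end{align}
for all reflexive relations $A$ and $B$ with $AB \subseteq E$.
This preorder is a $2$-approximate solution to the transitivity deletion problem.
\end{theorem}

\begin{proof}
Call a pair $(L,U)$ of subsets of $V$ a \emph{rectangle} if $L \times U \subseteq E$, and a \emph{rectangle at $i$} if also $i \in L \cap U$.
Its \emph{size} is $|L| + |U|$.
Write $(L,U) \preceq (L',U')$ if $L \subseteq L'$ and $U \supseteq U'$.
Any two rectangles have the meet $(L \cap L', U \cup U')$ and the join $(L \cup L', U \cap U')$.
Both are rectangles, and their total size equals that of the original two.
Hence, the rectangles at $i$ of maximum size are closed under meets.
Let $(L_i, U_i)$ be the least of them.

Consider the bipartite graph on disjoint copies of $\{h \mid hi \in E\}$ and $E(i)$ whose edges are the pairs $hk \notin E$.
Both copies of $i$ are isolated, so the rectangles at $i$ of maximum size are its maximum independent sets.
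The least one is found by a minimum cut computation in which the vertices on the second side weigh slightly more than those on the first.

Define $A^* = \{ij \mid i \in L_j\}$ and $B^* = \{ij \mid j \in U_i\}$.
Both are reflexive subsets of $E$.
Let $R = A^* \cap B^*$.
If $ij \in R$, then the meet of $(L_i,U_i)$ and $(L_j,U_j)$ is a rectangle at $i$, and their join is a rectangle at $j$.
As the total size is preserved, both have maximum size.
By minimality, the meet equals $(L_i,U_i)$, that is, $L_i \subseteq L_j$ and $U_j \subseteq U_i$.
For $ij, jk \in R$, this gives $i \in L_j \subseteq L_k$ and $k \in U_j \subseteq U_i$.
So $R$ is a preorder.

If $A$ and $B$ are reflexive with $AB \subseteq E$, then $(\{h \mid hi \in A\}, B(i))$ is a rectangle at $i$ for every $i$.
Thus,
\[
  |A| + |B| \leq \sum_{i \in V} (|L_i| + |U_i|) = |A^*| + |B^*| = |R| + |A^* \cup B^*| \leq |R| + |E|.
\]
Finally, let $A = B$ be a largest preorder contained in $E$.
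Then \eqref{eq:kneser} reads $|E \setminus R| \leq 2\,|E \setminus A|$.
\end{proof}

\section{Lower bounds}
\label{sec:lower-bounds}

We show that Theorem~\ref{thm:second} is optimal and that Theorem~\ref{thm:rounding} is close to optimal.
Both bounds are unconditional and use the same networks.

\subsection{Funnels}

\begin{definition}
For $r \in (0,1)$ and $n \in \mathbb{N}$, the \emph{funnel} $F_{n,r}$ is the network on $\{1, \dots, n\}$ with $E(i) = \{j \mid ri < j \leq i\}$.
\end{definition}

In a funnel, the identity relation has about $(1-r)i$ deletions at $i$, and the total order $\geq$ has about $ri$ insertions at $i$.
The next lemma says that no preorder improves on these two at all large nodes.

\begin{lemma}\label{lem:funnel}
For all $r, \epsilon \in (0,1)$ and $i_0 \in \mathbb{N}$, there is an $n$ such that, in $F_{n,r}$, every preorder $R$ has a node $i \geq i_0$ with
\begin{align}\label{eq:funnel}
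  r \del_i(R) + (1-r) \ins_i(R) \geq (1 - \epsilon)\, r (1-r)\, i.
\end{align}
\end{lemma}

\begin{proof}
Let $\eta = \epsilon(1-r)/2$ and $m = \lceil 1/\eta \rceil$.
We may assume $i_0 \geq 1/(r\eta)$.
Choose $n \geq i_0 r^{-m}$, and suppose that a preorder $R$ violates \eqref{eq:funnel} at every $i \geq i_0$.
Define the density $\sigma(i) = |R(i) \cap \{1, \dots, i\}| / i \in (0,1]$.

Fix $i \geq i_0$.
Let $p = |R(i) \cap E(i)|$, and let $q$ be the number of $k \in R(i)$ with $k \leq ri$.
Then $\del_i(R) \geq (1-r)i - p$ and $\ins_i(R) \geq q$.
The violation of \eqref{eq:funnel} gives $rp > (1-r)q + \epsilon r(1-r) i$, and so
\[
  \sigma(i) = \frac{p + q}{i} > \frac{q}{ri} + 2\eta.
\]
Let $j$ be the smallest element of $R(i) \cap E(i)$; this set contains $i$.
Then $j > ri$, and $R(j) \subseteq R(i)$ by transitivity.
Exactly $q+1$ elements of $R(i)$ are at most $j$.
Hence,
\[
  \sigma(j) \leq \frac{q+1}{ri} \leq \frac{q}{ri} + \eta < \sigma(i) - \eta.
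\]
Starting from the node $n$, we can take this step $m$ times without falling below $i_0$.
We reach a node of density less than $1 - m\eta \leq 0$, a contradiction.
\end{proof}

\subsection{The trade-off between deletions and insertions}

\begin{theorem}\label{thm:sharp}
If $a, b > 0$ and $a + b > 1$, there is a network in which no preorder satisfies \eqref{eq:main}.
\end{theorem}

\begin{proof}
Let $r = a/(a+b)$.
In $F_{n,r}$, every $k \in N_2(i)$ satisfies $r^2 i < k \leq ri$, so $|N_2(i)| \leq r(1-r)i + 1$.
Choose $\epsilon$ such that $\gamma = (a+b)(1-\epsilon) > 1$, and $i_0$ such that $(\gamma - 1)\, r(1-r)\, i_0 > 1$.
For $n$ as in Lemma~\ref{lem:funnel}, every preorder $R$ has a node $i \geq i_0$ with
\[
  a \del_i(R) + b \ins_i(R) \geq \gamma\, r(1-r)\, i > r(1-r)\,i + 1 \geq |N_2(i)|. \qedhere
\]
\end{proof}

\begin{remark}
It is essential that each disagreement is charged to only one of its ends.
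Take two nodes $s, y$ and two sets $X, Z$ of $m$ further nodes each, with all arcs from $s$ to $X$, from $X$ to $y$, and from $y$ to $Z$.
The only pair at distance two that involves $s$ or $y$ is $sy$.
A preorder without $sy$ deletes $sj$ or $jy$ for every $j \in X$.
A preorder with $sy$ deletes $yk$ or inserts $sk$ for every $k \in Z$.
Either way, $s$ or $y$ is incident to at least $m/2$ disagreements.
\end{remark}

\subsection{Rounding from the preorder polytope}

\begin{theorem}\label{thm:polytope}
There are a network and a point $x$ of the preorder polytope such that every preorder $R$ has a node $i$ with $\err_i(R) > 2.89 \err_i(x)$.
\end{theorem}

\begin{proof}
Consider $F_{n,1/2}$.
Draw $\tau$ uniformly from $[0,1)$, and relate $i$ to $j$ if $j \leq i$ and $\lfloor \tau + \log_3 i \rfloor = \lfloor \tau + \log_3 j \rfloor$.
This is a preorder, so its expected characteristic vector $x$ lies in the preorder polytope.
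We have $x_{ij} = \max\{0, 1 + \log_3(j/i)\}$ for $j \leq i$ and $x_{ij} = 0$ for $j > i$.
Thus, $\err_i(x)$ does not depend on $n$, and by convergence of Riemann sums,
\[
  \lim_{i \to \infty} \frac{\err_i(x)}{i}
  = \int_{1/2}^{1} (-\log_3 s)\, ds + \int_{1/3}^{1/2} (1 + \log_3 s)\, ds
  = \frac{1}{2} - \frac{\ln 2 - 1/3}{\ln 3}
  < 0.1725.
\]
Choose $i_0$ such that $\err_i(x) \leq 0.1725\, i$ for all $i \geq i_0$.
Apply Lemma~\ref{lem:funnel} with $r = 1/2$ and $\epsilon = 0.002$.
Then every preorder $R$ has a node $i \geq i_0$ with $\err_i(R) \geq 0.499\, i > 2.89 \cdot 0.1725\, i$.
\end{proof}

This point $x$ satisfies all inequalities that are valid for the preorder polytope, including the odd closed walk inequalities.

\section{Conclusion}
\label{sec:conclusion}

Every network has a preorder in which the error of each account is at most twice the number of its second out-neighbors, and the factor $2$ is optimal.
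The preorder arises when each account independently chooses a cheapest dicut with respect to the submodular cost \eqref{eq:cost}.
With other weights, the same construction rounds the LP relaxation with a constant loss at every account.

Three constants remain undetermined.
The best factor for rounding at all nodes simultaneously lies between $2.89$ and $10/3$.
The approximation threshold of the min-max preordering problem lies between $2$ and $10/3$, unless $\textsc{p} = \np$.
The largest possible ratio of the minimum total error to the number of pairs at distance two lies between $1$, attained by a path with two arcs, and $2$.
We have not evaluated the algorithms empirically.

\appendix
\section{Appendix}

\subsection{Computing a cheapest dicut}
\label{sec:min-cut}

Let $n = |V|$ and $W = \max_{jk} w_{jk}$.
The function $f$ does not depend on the diagonal of $w$, so we may set $w_{kk} = W$ for all $k$.
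Then $f(X) = \sum_{k \in V} w(X,k) - W|X|$.
For each $k$, enumerate $V$ as $j_1, \dots, j_n$ such that $w_{j_1 k} \geq \dots \geq w_{j_n k}$.
For non-empty $X$,
\[
  w(X,k) = w_{j_n k} + \sum_{t=1}^{n-1} (w_{j_t k} - w_{j_{t+1} k})\, \bigl[X \cap \{j_1, \dots, j_t\} \neq \emptyset\bigr].
\]
Build a digraph on the elements of $V$, each of weight $-W$, and the pairs $(k,t)$ with $1 \leq t < n$, each of weight $w_{j_t k} - w_{j_{t+1} k} \geq 0$.
Add an arc from $j_t$ to $(k,t)$ and, for $t < n-1$, an arc from $(k,t)$ to $(k,t+1)$.
Call a set of vertices \emph{closed} if no arc leaves it.
Among the closed sets whose intersection with $V$ is $X$, the minimum weight equals $f(X)$ up to a constant that does not depend on $X$.

By the reduction of \citet{picard1976}, the closed sets of minimum weight among those containing $i$ correspond to the source sides of the minimum cuts in a flow network with $O(n^2)$ arcs.
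The smallest source side consists of the vertices reachable from the source in the residual network of a maximum flow.
Its intersection with $V$ is $S_i$.

\subsection{Proof of Lemma~\ref{lem:estimates}}
\label{sec:estimates}

\paragraph{The function $G$.}
Since $\psi \leq 1$, we have $G(z) \leq \min\{z, 5/6\}$.
This proves $G(z) \leq z$ for all $z$, and $G(z) \leq 7/3 - z$ for $z \leq 3/2$.
For $z \geq 3/2$, we have $G(z) = \int_{z-5/6}^{z} \psi(t)\,dt$.

Let $3/2 \leq z \leq 7/3$ and $s = z - 5/12 \in [1, 7/3]$.
The function $\psi$ is concave on $[0, 7/3]$, so Jensen's inequality gives
\[
  G(z) \leq \tfrac{5}{6}\, \psi(s) = \tfrac{5}{12}(3 - s^2) \leq \tfrac{23}{12} - s = \tfrac{7}{3} - z.
\]
The second inequality is equivalent to $5s^2 - 12s + 8 \geq 0$, which holds because the discriminant is negative.

On $[7/3, 10/3]$, the derivative $G'(z) = -11/9 - \psi(z - 5/6)$ is non-decreasing, so $G$ is convex.
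It suffices to check the endpoints.
The point $7/3$ is covered above, and $G(10/3) = -\frac{5}{6} \cdot \frac{11}{9} = -\frac{55}{54} \leq -1$.

\paragraph{The function $H$.}
Integrating \eqref{eq:psi} gives
\[
  H(z) =
  \begin{cases}
    z - 1 & \text{if } 0 \leq z \leq 1, \\
    (z-1) - (z-1)^3/6 & \text{if } 1 \leq z \leq 2, \\
    z/2 - 1/6 & \text{if } 2 \leq z \leq 7/3.
  \end{cases}
\]
In all three cases, $H(z) \leq z - 1$ and $H(z) \leq 1 \leq 10/3 - z$.
On $[7/3, 10/3]$, the derivative $H'(z) = -11/9 - \psi(z-1)$ is non-decreasing, so $H$ is convex.
From $H(7/3) = 1$ and $H(10/3) = 0$, it follows that $H(z) \leq 10/3 - z \leq z - 1$ on this interval.
\qed

\end{document}
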